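\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Sample Complexity of the Hub Model:\\ A Threshold at Two Loyal Followers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hub model describes observed groups as gatherings formed by unobserved leaders in a latent network. Zhao, Bickel and Weko (2020) show that one follower can make the network identifiable. Their consistency theorem, however, asks each of the $K$ leaders to have far more than $K^3$ \textit{loyal followers}, that is, followers who prefer that leader to every other by a margin $d$. This paper determines how many loyal followers are needed. With one per leader, every estimator needs exponentially many groups in the worst case. With two per leader, polynomially many groups suffice, even when leaders attend each other's groups frequently and the hub labels cannot be recovered. The degree of the polynomial is $d^{-1/2}$ up to logarithmic factors, and no larger fixed number of loyal followers improves this order. All results also hold for the hub model with a null component.
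\end{abstract}

\section{INTRODUCTION}

Many social networks are never observed directly. The investigator sees only a list of groups, such as the guests at a series of parties, and wishes to learn the relationships behind them. In the \textit{hub model} of \cite{ZW}, each group is formed by one of its members, the hub, who brings in the other nodes independently. The inclusion probabilities make up the network. The $K$ nodes that can be hubs are called leaders, and the others are called followers.

\cite{ZBW}, referred to below as ZBW, prove identifiability and consistency for this model. The two results rest on very different assumptions. Identifiability needs only that any two leaders be told apart by some follower. Its proof uses groups with at most three members, whose probabilities can be exponentially small in $K$. Consistency is obtained by first recovering the hubs of almost all groups. For this purpose each leader is given a set of nodes that prefer it to all other leaders by a margin $d$. We call such followers \textit{loyal}. When $K$ grows, Theorem 5 of ZBW needs these sets to be much larger than $K^3\log K$. It also needs the probability that one leader joins another's group to be $O(1/K)$.

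It is natural to ask how many loyal followers a leader must have before the network can be estimated from a number of groups polynomial in $K$. The first aim of this paper is to show that the answer is two. With one loyal follower per leader, $d^{-\lfloor K/2\rfloor}$ groups may be too few, although the identifiability conditions hold with room to spare. With two, all parameters can be estimated from $T$ groups on $n$ nodes with error
\[
K^{O(d^{-1/2}\log(1/d))}\sqrt{(\log n)/T}.
\]
Leaders may join each other's groups with any probability up to $1-d$, and the loyal followers need not be known. The second aim is to show that the exponent is right up to a factor $\log^2(1/d)$, for any fixed number of loyal followers from two upward.

We briefly review related work. The journal version of ZBW \citep{He} adds a method for selecting the hub set. For general mixtures of $K$ Bernoulli products, \cite{GJMRS} assume $2K-1$ variables that each separate all pairs of components. They give upper and lower bounds on the sample size that are both exponential in $K$. Spectral methods \citep{AHK,JO} and the robust Kruskal theorem of \cite{BCV} give bounds that are polynomial in certain condition numbers. We assume no bound on a condition number, and the three natural blocks of variables in our problem can all be exponentially ill-conditioned. A loyal follower resembles a catchword in a topic model \citep{BBK}. Unlike an anchor word \citep{AGM}, it may appear frequently under every component. Sources for the proof techniques are given after Theorem \ref{thm:stable}.

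Section \ref{sec:asym} treats the asymmetric hub model, first stability of identification and then estimation. Section \ref{sec:null} does the same for the model with a null component. Section \ref{sec:num} gives two numerical examples and Section \ref{sec:disc} a discussion. The longer proofs are in the Appendix.

\section{THE ASYMMETRIC HUB MODEL}\label{sec:asym}
\subsection{Model setup}

The nodes are $1,\dots,n$ and the leaders are $1,\dots,K$, where $K\ge2$ is known (ZBW write $n_L$). A group $G\in\{0,1\}^n$ is generated by choosing hub $i$ with probability $\rho_i$ and then including each node $j$ independently with probability $A_{ij}$, where $A_{ii}=1$. With $\theta=(\rho,A)$,
\[
\PP_\theta(G=g)=\sum_i\rho_iQ_i(g),\qquad Q_i(g)=\prod_{j=1}^nA_{ij}^{g_j}(1-A_{ij})^{1-g_j}.
\]
We observe $T$ independent groups, but not their hubs.

Fix $c,d\in(0,1/2]$. A follower $j$ is \textit{loyal} to leader $i$ if $A_{ij}-A_{i'j}\ge d$ for every row $i'\ne i$. Let $\mathcal P_s$ be the set of parameters such that
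\begin{enumerate}[label=(\roman*)]
\item $\rho_i\ge c/K$ for every row $i$;
\item $A_{i'i}\le1-d$ for every leader $i$ and every row $i'\ne i$;
\item every leader has at least $s$ loyal followers.
\end{enumerate}
The other followers are unrestricted. We write $\|\cdot\|_\infty$ for the largest absolute entry, $C$ for absolute constants whose value may change, and
\[
\alpha(d)=d^{-1/2}\log(1/d).
\]

\subsection{Stability of identification}

We first show that one loyal follower is not enough.

\begin{thm}\label{thm:one}
Let $n\ge2K$ and $T\le d^{-\lfloor K/2\rfloor}$. For every estimator $\hat A$,
\[
\sup_{\theta\in\mathcal P_1}\PP_\theta\big(\|\hat A-A\|_\infty\ge1/6\big)\ge1/4.
\]
\end{thm}

Two remarks precede the proof. First, both parameters used in it satisfy the identifiability conditions in Theorem 1 of ZBW. Second, their zero entries are inessential. Adding each absent node to the group independently with a small probability $\eta$ makes all entries positive, leaves a margin $(1-\eta)d$, and cannot make the two models easier to distinguish.

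\begin{proof}[Proof of Theorem \ref{thm:one}]
Put $k=\lfloor K/2\rfloor$ and form two chains of leaders, $1,\dots,k$ and $k+1,\dots,2k$. For leaders $i\ne j$, set $A_{ij}=0$ if $j$ precedes $i$ in the same chain, and $A_{ij}=1-d$ otherwise. Let $U_i$ be the law of the leader coordinates under hub $i$. Let $U$ be the law under which all leaders appear independently with probability $1-d$. Set $w_i=d^{i-1}$ and $w_{k+i}=-d^{i-1}$ for $i\le k$, and set $w_K=0$ if $K$ is odd.

For $i$ in a chain, $U_i$ is $U$ conditioned on $i$ being the first member of that chain to appear. Hence
\[
(1-d)\sum_iw_iU_i=U\cdot\big\{1(\text{chain 2 is absent})-1(\text{chain 1 is absent})\big\},
\]
and $\|\sum_iw_iU_i\|_1\le2d^k/(1-d)$. Define $\theta^\pm$ by
\[
\rho_i^\pm=\frac{1\pm w_i/4}{K},\qquad A^\pm_{i,K+i}=\frac{5/8}{1\pm w_i/4}\in\Big[\frac12,\frac56\Big],
\]
with all other follower entries zero. Both parameters lie in $\mathcal P_1$, and their entries $A_{1,K+1}$ differ by $1/3$.

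Since $\rho_i^+A^+_{i,K+i}=\rho_i^-A^-_{i,K+i}$, the two laws agree on groups that contain a follower. On the other groups their difference is $(2K)^{-1}\sum_iw_iU_i$. Their total variation distance is therefore at most
\begin{equation}\label{eq:tv}
\frac{d^k}{2K(1-d)}\le\frac{d^k}2 .
\end{equation}
For $T\le d^{-k}$ groups the distance is at most $1/2$. The events $\{\|\hat A-A^\pm\|_\infty<1/6\}$ are disjoint, so one of them fails with probability at least $1/4$ under its own parameter.
\end{proof}

We now give the main result. Let $D(\theta,\theta')$ be the largest total variation distance between the marginals of $\PP_\theta$ and $\PP_{\theta'}$ on a set of at most $5K+1$ nodes.

\begin{thm}\label{thm:stable}
For all $\theta,\theta'\in\mathcal P_2$,
\[
\|\theta-\theta'\|_\infty\le c^{-3}K^{C\alpha(d)}\,D(\theta,\theta').
\]
\end{thm}

The two parameters may have different loyal followers. No relabeling of the hubs is allowed.

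The proof divides the nodes into three views: the leaders, and two sets that each contain a loyal follower of every leader. It has three steps. First, although the components can be almost linearly dependent within a view, all but a small fraction of the eigenvalues of their Gram matrix exceed a bound that does not depend on $K$ (Lemmas \ref{lem:det} and \ref{lem:dual}). This is a quantitative counterpart of exact rank arguments in which each new variable raises the dimension \citep{GS,LP}. Second, three such views prevent errors in the parameters from canceling, whatever their relative sizes (Propositions \ref{prop:rank} and \ref{prop:mass}). This step is in the spirit of \cite{BCV}, but tolerates a constant fraction of exceptional components. Third, a random restriction suppresses distant components and converts the Euclidean bound into one for total variation. Suppressing distant components is an idea from population recovery \citep{LZ,DST}, which we implement here through moments of order $p<1$.

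\subsection{Consistency of the minimum distance estimator}

We use the estimator of \cite{Yat}. Let $\mathcal A$ consist of all events
\[
\{g:\PP_\theta(G_S=g_S)>\PP_{\theta'}(G_S=g_S)\},\qquad |S|\le5K+1,\quad\theta,\theta'\in\mathcal P_2 .
\]
With $\hat\PP$ the empirical distribution, define
\[
\hat\theta\in\argmin_{\theta\in\mathcal P_2}\ \max_{E\in\mathcal A}|\PP_\theta(E)-\hat\PP(E)|.
\]
The minimum exists because $\mathcal P_2$ is compact. The estimator uses $c$, $d$ and the hub set, but not the identities of the loyal followers.

\begin{thm}\label{thm:rate}
For every $\theta\in\mathcal P_2$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\|\hat\theta-\theta\|_\infty\le c^{-3}K^{C\alpha(d)}\sqrt{\frac{\log(n/\eta)}T}.
\]
\end{thm}

In particular, $n=3K$ nodes are enough, and $n$ need not grow with $T$. The next result shows that the exponent must grow at nearly the stated rate as $d$ decreases.

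\begin{thm}\label{thm:exponent}
For every $s\ge2$ there is $a_s>0$ with the following property. Assume $d\le a_s$, $K\ge1/d$, $n>(s+1)K$ and
\[
T\le K^{a_sd^{-1/2}/\log(1/d)}.
\]
Then every estimator satisfies $\sup_{\theta\in\mathcal P_s}\PP_\theta(\|\hat A-A\|_\infty\ge1/4)\ge1/4$.
\end{thm}

The construction starts from moment matching, a standard source of lower bounds for mixtures \citep{RSS}. It then cancels the remainder repeatedly along a tree of leaders.

\section{THE HUB MODEL WITH THE NULL COMPONENT}\label{sec:null}
\subsection{Model setup}

ZBW also allow a group to have no hub. This happens with probability $\rho_0$, and node $j$ then appears independently with probability $A_{0j}=\pi_j$. We define $\mathcal P_s^0$ by conditions (i)--(iii), now counting row $0$ among the rows, including in the definition of loyalty. The null component is not a leader and needs no loyal followers.

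\subsection{Stability and consistency}

The threshold and the exponent are unchanged.

\begin{thm}\label{thm:null}
Theorems \ref{thm:one}--\ref{thm:exponent} hold with $\mathcal P_s^0$ in place of $\mathcal P_s$ throughout.
\end{thm}

The null component has no node of its own. When many components are in error, it can be treated as one of the exceptions. When few are, it must be isolated first. Both cases are included in Proposition \ref{prop:rank}, so the Appendix proves the upper bounds for the two models together.

\section{NUMERICAL EXAMPLES}\label{sec:num}

The two examples below are exact calculations, not simulations.

First consider the pair in the proof of Theorem \ref{thm:one} with $d=1/2$. By \eqref{eq:tv}, the conclusion of that theorem holds for all $T\le K2^{\lfloor K/2\rfloor-1}$. This is $10{,}240$ groups for $K=20$, about $8.4\times10^8$ for $K=50$, and about $5.6\times10^{16}$ for $K=100$.

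Next let $\rho$ be uniform. Give each leader two followers of its own with $A_{ij}=3/4$, and set every other off-diagonal entry to $1/2$. This parameter is in $\mathcal P_2$ with $d=1/4$. Since $Q_i(g)\le4.5\cdot2^{-n}$, any rule names the hub of a group correctly with probability at most
\[
\sum_g\max_i\rho_iQ_i(g)\le4.5/K,
\]
even if $\theta$ is known. For $K=100$, at least $95.5\%$ of the labels are wrong on average. Theorem \ref{thm:rate} thus covers networks that no argument based on label consistency can reach.

\section{SUMMARY AND DISCUSSION}\label{sec:disc}

The worst-case sample size for the hub model drops from exponential to polynomial in the number of leaders when each leader gains a second loyal follower. The degree of the polynomial is $d^{-1/2}$ up to logarithmic factors. Neither recoverable labels nor sparse attendance among the leaders is required.

Some questions remain. The upper and lower exponents differ by a factor of order $\log^2(1/d)$, and our absolute constants are far too large to guide the design of a study. The estimator involves a global search, and we do not know whether a polynomial-time method works throughout $\mathcal P_2$. Finally, Theorem \ref{thm:stable} compares two members of $\mathcal P_2$. Allowing one parameter to be unrestricted would be a step toward analyzing the unconstrained maximum likelihood estimator.

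\section*{Appendix}

Throughout, $\epsilon=10^{-4}$ and $0<\delta\le1/2$. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$. We use three published results.
\begin{enumerate}[label=(R\arabic*)]
\item An $m\times m$ real orthogonal projection of rank $g$ has a principal submatrix of order at least $\lfloor(1-\epsilon)^2g\rfloor$ with smallest eigenvalue at least $\epsilon^2g/m$ \citep[Theorem 2]{SS}.
\item For $t>0$, the function $\mathcal R_t(F)=\sum_i\min\{1,\sigma_i(F)/t\}$ satisfies $\mathcal R_t(F+F')\le\mathcal R_t(F)+\mathcal R_t(F')$. This is a case of Rotfel'd's inequality; see \cite{Th}.
\item A list of $M$ real polynomials of degree at most $r$ in $N$ variables has at most $(CrM)^N$ sign patterns in $\{-,0,+\}^M$ \citep{War,PR}.
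\end{enumerate}

\subsection*{One view}

Consider unit vectors
\[
u_l=\bigotimes_k(\cos\omega_{lk},\sin\omega_{lk}),\qquad l\in Y,\quad|\omega_{lk}|\le1/4.
\]
Coordinate $k$ is \textit{private} to $l$ if $\omega_{lk}-\omega_{l'k}\ge\delta$ for all $l'\ne l$. The family is \textit{peaked} if every member has a private coordinate. Subfamilies of a peaked family are peaked.

To \textit{erase} $l$ is to contract its private coordinate $k$ with $(-\sin\omega_{lk},\cos\omega_{lk})$. This map has norm one and annihilates $u_l$. It multiplies the norm of every other member by at least $\sin\delta\ge\delta/2$. Erasing all members but one shows that a peaked family is linearly independent.

Let $\Gamma$ be the Gram matrix of a peaked family of size $m$. Given $j$ with private coordinate $k$, let $\Gamma_0$ be the Gram matrix after deleting coordinate $k$. Let $\Gamma_1$ be $\Gamma_0$ without row and column $j$; it belongs to a peaked family of size $m-1$. We have
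\begin{equation}\label{eq:avg}
\Gamma=\tfrac12(Z\Gamma_0Z^*+Z^*\Gamma_0Z),\qquad Z=\diag\big(e^{\mathrm i(\omega_{lk}-\omega_{jk})}\big)_{l\in Y}.
\end{equation}

\begin{lemma}\label{lem:trace}
A peaked family satisfies $\tr\Gamma^{1/2}\ge m\delta/4$.
\end{lemma}

\begin{proof}
Fix $j$. Put $R=\Gamma_0^{1/2}$ and $R^\pm=\frac12(ZRZ^*\pm Z^*RZ)$. By \eqref{eq:avg}, $\Gamma=(R^+)^2+(R^-)^2$, so $\tr\Gamma^{1/2}=\|[R^+\ R^-]\|_*$. Pair this matrix with the matrix whose row $l\ne j$ is $(e_l,0)$ and whose row $j$ is the unit vector along $(R_{jj}e_j,R^-_{j\cdot})$. These rows are orthonormal. Also $R^+_{ll}=R_{ll}$, $|R^-_{jl}|\ge|R_{jl}|\sin\delta$ for $l\ne j$, and $\sum_lR_{jl}^2=1$. Thus
\[
\tr\Gamma^{1/2}\ge\tr R-R_{jj}+\big(R_{jj}^2+\|R^-_{j\cdot}\|^2\big)^{1/2}\ge\tr R-R_{jj}+\max(R_{jj},\sin\delta).
\]
If $\Pi$ is the coordinate projection that omits $j$, then
\[
\tr\Gamma_1^{1/2}=\|\Pi R\|_*\le\|\Pi R^{1/2}\|_F\|R^{1/2}\|_F=\sqrt{(\tr R-R_{jj})\tr R}\le\tr R-R_{jj}/2.
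\]
Hence $\tr\Gamma^{1/2}\ge\tr\Gamma_1^{1/2}+\frac12\sin\delta$, and induction finishes the proof.
\end{proof}

The next lemma uses the standard technique of perturbation determinants; compare \cite{Nev}.

\begin{lemma}\label{lem:power}
Let $M$ have spectral radius at most one, and put $\Lambda=\prod_i\max\{1,\sigma_i(M)/2\}$. Then $\|M^r\|\le2(24/\epsilon)^r\Lambda^{1+\epsilon}$ for all integers $r\ge0$.
\end{lemma}

\begin{proof}
Split the singular value decomposition as $M=M_0+M_1$, where $M_1$ contains the singular values above $4$. For $|z|\le1/8$ we have $\|(I-zM_0)^{-1}\|\le2$ and
\[
I-zM=(I-zM_0)(I-F),\qquad F=z(I-zM_0)^{-1}M_1 .
\]
Here $\sigma_i(I-F)\le1+\sigma_i(M_1)/4$, and the product of these upper bounds is at most $\Lambda$. So $f(z)=\det(I-F)$ satisfies $|f|\le\Lambda$ and $|f|\,\|(I-F)^{-1}\|\le\Lambda$.

The function $f$ is analytic and has no zero in the disc, and $f(0)=1$. Harnack's inequality for the nonnegative harmonic function $\log(\Lambda/|f|)$ gives, on $|z|=\epsilon/24$,
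\[
\log(\Lambda/|f|)\le\frac{1+\epsilon/3}{1-\epsilon/3}\log\Lambda\le(1+\epsilon)\log\Lambda .
\]
Thus $\|(I-zM)^{-1}\|\le2\Lambda^{1+\epsilon}$ on that circle. Apply Cauchy's estimate to the coefficient of $z^r$.
\end{proof}

\begin{lemma}\label{lem:det}
There is $0<b\le C\alpha(\delta)$ such that every peaked family satisfies
\[
\log\det(\Gamma+\lambda I)\ge m(\epsilon\log\lambda-b)\qquad\text{for all }\lambda>0 .
\]
\end{lemma}

\begin{proof}
We use induction on $m$, starting from the empty family. Since $\Gamma$ is nonsingular, $\log\det(\Gamma+\lambda I)-\epsilon m\log\lambda$ attains its minimum over $\lambda>0$. It suffices to treat a minimizer. There $H=\Gamma+\lambda I$ satisfies $\tr(\lambda H^{-1})=\epsilon m$. As $\tr\Gamma=m$, Jensen's inequality gives $\lambda/(1+\lambda)\le\epsilon$, so $\lambda\le1$.

\textit{Choice of a member.} The diagonal entries of $\lambda H^{-1}$ lie in $[0,1]$. The set $J$ on which they are at least $\epsilon/2$ therefore has size at least $\epsilon m/2$. Let $\Pi_J$ be its coordinate projection and put $P=\Gamma(\Gamma+I)^{-1}$. By Lemma \ref{lem:trace},
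\[
\frac{\delta|J|}4\le\|\Gamma^{1/2}\Pi_J\|_*\le\|(\Gamma+I)^{1/2}\|_F\|P^{1/2}\Pi_J\|_F=\Big(2m\sum_{j\in J}P_{jj}\Big)^{1/2}.
\]
Hence some $j\in J$ has $P_{jj}\ge\delta^2\epsilon/64$. Use this $j$ in \eqref{eq:avg}. Write $\|x\|_H^2=x^*Hx$, and similarly for other matrices. The vector $y=\lambda H^{-1}e_j$ satisfies
\[
\|y\|\le1,\qquad y_j\ge\epsilon/2,\qquad\|y\|_H^2\le\lambda .
\]

\textit{A polynomial that isolates it.} The diagonal matrix $X=I+(Z^2-Z^{-2})/(2\mathrm i)$ has $X_{jj}=1$, and its other diagonal entries lie in $[0,1-\delta]$. Put $\eta=\delta\epsilon^{3/2}/32$ and
\[
q(x)=\mathsf C_r\Big(\frac x{1-\delta}\Big)\Big/\mathsf C_r\Big(\frac1{1-\delta}\Big),
\]
where $\mathsf C_r$ is the Chebyshev polynomial. The denominator is at least $\frac12(1+\sqrt\delta)^r$. So for some $r\le C\alpha(\delta)$, depending only on $\delta$, we have $|q|\le\eta$ on $[0,1-\delta]$. Since $P\preceq H$ and $P\preceq I$,
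\begin{equation}\label{eq:low}
\|q(X)y\|_H\ge\|q(X)y\|_P\ge y_j\sqrt{P_{jj}}-\eta\ge\eta .
\end{equation}

\textit{The gain in determinant.} Put $H_0=\Gamma_0+\lambda I$ and $M=H_0^{1/2}Z^2H_0^{-1/2}$. The eigenvalues of $M$ have modulus one. Since $H_0$ is real, $\overline M=M^{-1}$, so the singular values of $M$ are closed under inversion. By \eqref{eq:avg}, with $\Lambda$ as in Lemma \ref{lem:power},
\begin{equation}\label{eq:gain}
\frac{\det H}{\det H_0}=\det\frac{I+M^*M}2=\prod_i\frac{\sigma_i(M)+\sigma_i(M)^{-1}}2\ge\Lambda^2 .
\end{equation}
The matrix $q(X)$ is a combination of $Z^{-2r},\dots,Z^{2r}$, with even exponents, whose coefficients have absolute sum at most $12^r$. Lemma \ref{lem:power} and $\overline M=M^{-1}$ bound its operator norm for $\|\cdot\|_{H_0}$ by $2(288/\epsilon)^r\Lambda^{1+\epsilon}$. The same bound holds for $\|\cdot\|_H$, because $q(X)$ commutes with $Z$ and $\|x\|_H^2=\frac12(\|Zx\|_{H_0}^2+\|Z^*x\|_{H_0}^2)$.

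Define $b$ by $e^b=4\eta^{-2}(288/\epsilon)^{2r}$. Then \eqref{eq:low} gives $\Lambda^{2(1+\epsilon)}\ge e^{-b}/\lambda$. As $\lambda\le1$, it follows that $\Lambda^2\ge e^{-b}\lambda^{\epsilon-1}$. A Schur complement gives $\det H_0\ge\lambda\det(\Gamma_1+\lambda I)$. With \eqref{eq:gain}, we obtain $\det H\ge e^{-b}\lambda^\epsilon\det(\Gamma_1+\lambda I)$, which completes the induction.
\end{proof}

\begin{lemma}\label{lem:dual}
There is $B\ge1$, with $\log B\le C\alpha(\delta)$, for which the following holds. Let $(u_l)_{l\in Y}$ be peaked with $m=|Y|\ge1/\epsilon$, and let $N$ be a subspace. Then there are $Y^\circ\subset Y$ with $|Y\setminus Y^\circ|\le\dim N+5\epsilon m$, and linear functionals $\phi_j$ vanishing on $N$, such that
\[
\phi_j(u_l)=1(j=l)\quad(j,l\in Y^\circ),\qquad\sum_{j\in Y^\circ}\phi_j(x)^2\le B^2\|x\|^2\quad\text{for all }x .
\]
\end{lemma}

We call such functionals a \textit{dual family} on $Y^\circ$.

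\begin{proof}
Put $\kappa=e^{-(b+2)/\epsilon}$. If $m'$ eigenvalues of $\Gamma$ are at most $\kappa$, then $\log\det(\Gamma+\kappa I)\le m'\log(2\kappa)+\tr\Gamma\le m'\log\kappa+2m$. Lemma \ref{lem:det} gives $m'\le2\epsilon m$.

Projecting the vectors onto $N^\perp$ changes $\Gamma$ by a matrix of rank at most $\dim N$. The new Gram matrix therefore dominates $\kappa\Pi$ for an orthogonal projection $\Pi$ of rank $g\ge m-2\epsilon m-\dim N$. If $g<\epsilon m$, take $Y^\circ=\emptyset$. Otherwise (R1) gives at least $g-2\epsilon m-1$ projected vectors whose Gram matrix has smallest eigenvalue at least $\kappa\epsilon^3$. Take their dual basis within their span, and $B=(\kappa\epsilon^3)^{-1/2}$.
\end{proof}

\subsection*{Three views}

A \textit{block} is a tensor
\[
\Delta_l=a_l\,u_l\otimes v_l\otimes w_l-a_l'\,u_l'\otimes v_l'\otimes w_l',
\]
with real coefficients and unit vectors of the form above. A collection of blocks is \textit{admissible} if two conditions hold. First, in each of the six families, every index $l\ne0$ has a private coordinate. Second, $u_l$ and $u_l'$ have a common private coordinate with the same angle, for every $l\ne0$. Erasing $l$ in the first view then annihilates both $u_l$ and $u_l'$. The index $0$, if present, represents the null component.

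We write $\cT(\phi,\psi,\cdot)$ for contraction of the first two factors of a tensor $\cT$, and similarly for other contractions. The matrix $\cT_{(a)}$ is its flattening with rows indexed by the $a$th factor. For unit vectors, $\sin(u,u')$ is the distance from $u$ to the line through $u'$.

If $\phi(u_l)=\psi(v_l)=1$, then
\begin{align}
\|\Delta_l\|\le{}&\|\Delta_l(\phi,\psi,\cdot)\|\nonumber\\
&+(1+\|\phi\|\|\psi\|)\,|a_l'|\big\{\sin(u_l,u_l')+\sin(v_l,v_l')+\sin(w_l,w_l')\big\}.\label{eq:block}
\end{align}
Indeed, write $\Delta_l=x\,u_l\otimes v_l\otimes w_l+E$ with $E$ orthogonal to $u_l\otimes v_l\otimes w_l$. Then $\|E\|$ is at most $|a_l'|$ times the sum in braces, and $xw_l=\Delta_l(\phi,\psi,\cdot)-E(\phi,\psi,\cdot)$.

\begin{prop}\label{prop:rank}
There is $L\ge3$, with $\log L\le C\alpha(\delta)$, for which the following holds. If $(\Delta_l)_{l\in Y_*}$ is admissible and $\|\Delta_l\|\ge t>0$ for all $l\in Y_*$, then
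\[
\max_{a=2,3}\ \mathcal R_{t/L}\Big(\sum_{l\in Y_*}(\Delta_l)_{(a)}\Big)\ge\frac\epsilon2|Y_*| .
\]
\end{prop}

\begin{proof}
Write $x\lesssim y$ for $x\le(B/\delta)^Cy$. We take $L$ to be a sufficiently large absolute power of $B/\delta$.

\textit{Case 1: $1\le|Y_*|<2/\epsilon$.} Put $\cT=\sum_{Y_*}\Delta_l$ and $\tau=\|\cT\|$. In any of the six families, the coefficients of a linear combination $x$ are $\lesssim\|x\|$. To see this, erase all nonzero indices to bound the coefficient of index $0$. Then subtract that term and erase all indices but one. Hence $(v_j)$ and $(w_j')$ have dual bases $(\psi_j)$ and $(\chi_j')$ with norms $\lesssim1$.

Take $l=0$ if $0\in Y_*$, and any $l\in Y_*$ otherwise. By symmetry assume $|a_l|\ge|a_l'|$. Erasing all other indices in the first view gives a functional $\phi$ with $\|\phi\|\lesssim1$ and $\phi(u_l)=1$, such that
\[
\cT(\phi,\cdot,\cdot)=\Delta_l(\phi,\cdot,\cdot)=a_lv_l\otimes w_l-a_l'\phi(u_l')\,v_l'\otimes w_l' .
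\]
Thus $|a_l|\sin(v_l,v_l')\lesssim\tau$ and $|a_l|\sin(w_l,w_l')\lesssim\tau$. Moreover,
\[
\cT(\cdot,\psi_l,\chi_l')=a_l\chi_l'(w_l)u_l-a_l'\psi_l(v_l')u_l',\qquad1\le|\chi_l'(w_l)|+\|\chi_l'\|\sin(w_l,w_l').
\]
These relations give $|a_l|\sin(u_l,u_l')\lesssim\tau$. By \eqref{eq:block}, $t\lesssim\tau$. Since $\cT_{(2)}$ has rank at most $4/\epsilon$, it has a singular value of at least $t/L$. This suffices.

\textit{Case 2: $|Y_*|\ge2/\epsilon$.} Remove index $0$ and apply Lemma \ref{lem:dual} with $N=\{0\}$ to the six families. We obtain a set $Y$ on which all six have dual families, with $|Y_*\setminus Y|\le31\epsilon|Y_*|$. Put $m=|Y|\ge1/\epsilon$. By symmetry assume $|a_l|\ge|a_l'|$ for at least half of $Y$. Let $(\phi_j)$ and $(\chi_j')$ be dual to $(u_j)$ and $(w_j')$ on $Y$.

Put $\cT=\sum_Y\Delta_l$ and $\tau=\max_{a=2,3}\sigma_{\lfloor m/100\rfloor+1}(\cT_{(a)})$. It is enough to prove $t\lesssim\tau$. Indeed, each omitted block has flattenings of rank at most two, so (R2) then gives the lower bound $m/100-62\epsilon|Y_*|\ge\epsilon|Y_*|$.

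For $a=2,3$, let $N_a$ be spanned by the first $\lfloor m/100\rfloor$ left singular vectors of $\cT_{(a)}$. Contracting the $a$th factor of $\cT$ with a functional $\psi$ that vanishes on $N_a$ gives a tensor of norm at most $\tau\|\psi\|$.

\textit{Alignment in the first view.} By Lemma \ref{lem:dual}, $(v_l')$ has a dual family $(\psi_l')$ vanishing on $N_2$, on a set $Y^\circ$ with $|Y\setminus Y^\circ|\le0.011m$. For $j\in Y$ and $k,l\in Y^\circ$ put
\[
\cT_{jkl}=\cT(\phi_j,\psi_k',\chi_l'),\qquad z_{jl}=a_j\psi_l'(v_j)\chi_l'(w_j).
\]
Then $\sum_{j,k,l}\cT_{jkl}^2\le B^6m\tau^2$. If $k\ne l$, the primed terms of $\cT$ are all annihilated, and $\cT_{jkl}=a_j\psi_k'(v_j)\chi_l'(w_j)$. Consequently $z_{jk}z_{jl}=\cT_{jkl}\cT_{jlk}$. Let $\ell(j)$ maximize $|z_{jl}|$ over $l$. Then
\[
\Big(\sum_{l\ne\ell(j)}|z_{jl}|\Big)^2\le\sum_{k\ne l}|z_{jk}z_{jl}|\le\sum_{k\ne l}\cT_{jkl}^2 ,
\]
so $\sum_j\sum_{l\ne\ell(j)}|z_{jl}|\le B^3m\tau$ by the Cauchy--Schwarz inequality. The vector $\cT(\cdot,\psi_l',\chi_l')=\sum_jz_{jl}u_j-a_l'u_l'$ has norm at most $B^2\tau$. Therefore
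\[
y_l=a_l'u_l'-\sum_{j:\,\ell(j)=l}z_{jl}u_j\qquad\text{satisfies}\qquad\sum_{l\in Y^\circ}\|y_l\|\lesssim m\tau .
\]
Let $Y_1$ consist of the $l\in Y^\circ$ with $|\ell^{-1}(l)|\le100$. Then $|Y\setminus Y_1|\le0.021m$. For $l\in Y_1$ and $j\in\ell^{-1}(l)\setminus\{l\}$, erase every index in $\{l\}\cup\ell^{-1}(l)$ except $j$. This gives $|z_{jl}|\le(2/\delta)^{100}\|y_l\|$. Removing these terms from $y_l$ leaves $a_l'u_l'$ minus a multiple of $u_l$. Hence
\begin{equation}\label{eq:first}
\sum_{l\in Y_1}|a_l'|\sin(u_l,u_l')\lesssim m\tau .
\end{equation}

\textit{Alignment in the other views.} Apply Lemma \ref{lem:dual} to $(v_l)_{l\in Y}$ with $N=N_2+\operatorname{span}\{v_j':j\in Y\setminus Y_1\}$. We obtain a dual family $(\psi_l)$ on a set $Y_2$ with $|Y\setminus Y_2|\le0.032m$. For $l\in Y_1\cap Y_2$,
\[
\Delta_l(\phi_l,\psi_l,\cdot)=\cT(\phi_l,\psi_l,\cdot)+\sum_{j\in Y_1\setminus\{l\}}a_j'\phi_l(u_j')\psi_l(v_j')w_j' .
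\]
The first term has norm at most $B^2\tau$. Since $\phi_l(u_j)=0$ for $l\ne j$, the Cauchy--Schwarz inequality gives $\sum_{l\ne j}|\phi_l(u_j')\psi_l(v_j')|\le B^2\sin(u_j,u_j')$. By \eqref{eq:first},
\begin{equation}\label{eq:second}
\sum_{l\in Y_1\cap Y_2}\|\Delta_l(\phi_l,\psi_l,\cdot)\|\lesssim m\tau .
\end{equation}
Each vector here is $a_lw_l$ minus a multiple of $w_l'$, so its norm is at least $|a_l|\sin(w_l,w_l')$. Exchanging the second and third views in this paragraph gives a set $Y_3$, with $|Y\setminus Y_3|\le0.032m$, such that
\begin{equation}\label{eq:third}
\sum_{l\in Y_1\cap Y_3}|a_l|\sin(v_l,v_l')\lesssim m\tau .
\end{equation}
At least $0.4m$ indices in $Y_1\cap Y_2\cap Y_3$ have $|a_l|\ge|a_l'|$. For one of them, the summands in \eqref{eq:first}--\eqref{eq:third} are all $\lesssim\tau$. Now \eqref{eq:block} gives $t\lesssim\tau$.
\end{proof}

\begin{prop}\label{prop:mass}
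Let $p=\epsilon/(32\log L)$. Consider at most $K+1$ blocks, of which those indexed by $Y_*$ form an admissible collection. Then
\[
\sum_l\|\Delta_l\|^p\le\frac{12}\epsilon\sum_{l\notin Y_*}\|\Delta_l\|^p+\frac{16K}\epsilon\Big\|\sum_l\Delta_l\Big\|^p .
\]
\end{prop}

\begin{proof}
Put $x_l=\|\Delta_l\|$ and $x=\|\sum_l\Delta_l\|$. Apply Proposition \ref{prop:rank} to $\{l\in Y_*:x_l\ge t\}$. The sum of these blocks is the total minus the remaining blocks. Hence (R2) gives
\begin{align*}
\frac\epsilon2\#\{l:x_l\ge t\}\le{}&3\,\#\{l\notin Y_*:x_l\ge t\}+2(K+1)\min(1,Lx/t)\\
&+2\sum_{l:\,x_l<t}\min(1,Lx_l/t).
\end{align*}
Integrate against $pt^{p-1}dt$ on $(0,\infty)$, using $\int_0^\infty\min(1,y/t)pt^{p-1}dt=y^p/(1-p)$. With $\gamma=L^p/(1-p)\le1+\epsilon/8$, the result is
\[
\frac\epsilon2\sum_lx_l^p\le3\sum_{l\notin Y_*}x_l^p+2(K+1)\gamma x^p+2(\gamma-1)\sum_lx_l^p .
\]
Move the last term to the left and use $2(K+1)\gamma\le4K$.
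\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:stable}, with or without a null component]
Let $\xi=\|\theta-\theta'\|_\infty>0$. If $\|A-A'\|_\infty\ge\xi/(12K)$, choose $(i,k_0)$ with $|A_{ik_0}-A'_{ik_0}|\ge\xi/(12K)$. Otherwise choose $i$ with $|\rho_i-\rho_i'|=\xi$, and any node $k_0$.

For each leader select two loyal followers under $\theta$ and two under $\theta'$. Let $S$ consist of the leaders, the selected followers and $k_0$, so that $|S|\le5K+1$. Under each parameter the selected pairs are disjoint. A union of two matchings is bipartite, so the followers in $S$ can be divided into two views that split every selected pair. The leaders form the first view.

Put $\mu_{lk}=A_{lk}-A_{ik}$ and $\mu'_{lk}=A'_{lk}-A_{ik}$, and define
\[
f_l(z)=\rho_l\prod_{k\in S}(1+z_k\mu_{lk})-\rho_l'\prod_{k\in S}(1+z_k\mu_{lk}'),\qquad f=\sum_lf_l .
\]
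Let $\beta=\epsilon/240$ and $h=\sqrt{\beta/32}$. Independently for each $k\in S$, call $k$ \textit{pinned} with probability $\beta$ and \textit{free} otherwise. Let $z_k$ be a fair sign times $1/2$ if $k$ is pinned, and a fair sign times $h$ if $k$ is free. In this proof $\|\cdot\|_q$ is the $L^q$ norm over the free signs, and $\EE$ averages over the pinned set and its signs.

\textit{Step 1: applying Proposition \ref{prop:mass}.} In $L^2$ of a free sign, $1+z_k\mu$ is the vector $(1,h\mu)$, whose angle is $\arctan(h\mu)$. Thus each $f_l$ is a block. Let $Y_*$ consist of the leaders $l$ such that $l$ and all its selected followers are free, together with index $0$ if present. These blocks are admissible with $\delta=hd/2$, by conditions (ii) and (iii) and because $A_{ll}=A'_{ll}=1$. The corresponding $p$ satisfies $1/p\le C\alpha(d)$, $p\le\epsilon/32$ and $h^{-p}\le3/2$.

Write $f_l=g_0+z_kg_1$, where $g_0,g_1$ do not involve $z_k$. Since
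\[
\|g_0\pm g_1/2\|_2\le h^{-1}\big(\|g_0\|_2^2+h^2\|g_1\|_2^2\big)^{1/2},
\]
pinning $k$ multiplies $\|f_l\|_2$ by at most $h^{-1}$. Consequently
\[
\EE\big[\|f_l\|_2^p\,1(k\text{ pinned})\big]\le\frac{\beta h^{-p}}{1-\beta}\EE\|f_l\|_2^p\le2\beta\,\EE\|f_l\|_2^p .
\]
Membership of $l$ in $Y_*$ depends on at most five nodes. So $\EE\sum_{l\notin Y_*}\|f_l\|_2^p\le10\beta\,\EE\sum_l\|f_l\|_2^p$. Taking expectations in Proposition \ref{prop:mass} yields
\begin{equation}\label{eq:key}
\EE\|f_i\|_2^p\le\EE\sum_l\|f_l\|_2^p\le\frac{32K}\epsilon\EE\|f\|_2^p .
\end{equation}

\textit{Step 2: the left side.} We have $f_i=\rho_i-\rho_i'\prod_k(1+z_k\mu'_{ik})$. In the first of the two initial cases, suppose that $k_0$ is free. The sine of the angle between the constant function and the product is at least $|\sin\arctan(h\mu'_{ik_0})|\ge h\xi/(24K)$. Hence $\|f_i\|_2\ge ch\xi/(24K^2)$. In the second case $\sum_k|z_k\mu'_{ik}|\le\xi/4$. The product is then within $\xi/2$ of one, and $|f_i|\ge\xi/2$. In both cases,
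\begin{equation}\label{eq:left}
\EE\|f_i\|_2^p\ge\frac12\Big(\frac{ch\xi}{24K^2}\Big)^p .
\end{equation}

\textit{Step 3: the right side.} By conditional independence,
\[
f(z)=\sum_{g\in\{0,1\}^S}\big\{\PP_\theta(G_S=g)-\PP_{\theta'}(G_S=g)\big\}\prod_{k\in S}\big(1+z_k(g_k-A_{ik})\big).
\]
Each product is nonnegative and has mean one. Thus $\EE\|f\|_1\le2D(\theta,\theta')$, and $\EE\|f\|_1^p\le(2D(\theta,\theta'))^p$.

For $|\mu|\le1$, a single factor $1+z_k\mu$ satisfies
\begin{align*}
\EE\|1+z_k\mu\|_4^p&=\beta\,\frac{(1+\mu/2)^p+(1-\mu/2)^p}2+(1-\beta)(1+6h^2\mu^2+h^4\mu^4)^{p/4}\\
&\le1-\beta p\mu^2/16+2ph^2\mu^2=1 .
\end{align*}
By independence, the same bound holds for a product of such factors over distinct $k$. Telescoping writes each $f_l$ as a sum of at most $5K+2$ terms, each bounded pointwise by $\xi$ times such a product. As $p<1$,
\[
\EE\|f\|_4^p\le(K+1)(5K+2)\xi^p\le9K^2\xi^p .
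\]
The inequality $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$ and H\"older's inequality now give
\begin{equation}\label{eq:right}
\EE\|f\|_2^p\le(2D(\theta,\theta'))^{p/3}(9K^2\xi^p)^{2/3}.
\end{equation}
Combining \eqref{eq:key}--\eqref{eq:right},
\[
\xi\le2\Big(\frac{24K^2}{ch}\Big)^3(CK^7)^{1/p}D(\theta,\theta').
\]
Since $K\ge2$, $h$ is absolute and $1/p\le C\alpha(d)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}, with or without a null component]
The distance $D(\hat\theta,\theta)$ is attained on an event in $\mathcal A$. The definition of $\hat\theta$ therefore gives
\[
D(\hat\theta,\theta)\le2\max_{E\in\mathcal A}|\hat\PP(E)-\PP_\theta(E)| .
\]
For fixed $S$, an event in $\mathcal A$ is determined by the signs of at most $2^{5K+1}$ polynomials, of degree at most $5K+2$, in at most $18K^2$ variables. By (R3), $\log|\mathcal A|\le C(K^3+K\log n)$. By Hoeffding's inequality, the maximum above is at most $\{\log(2|\mathcal A|/\eta)/(2T)\}^{1/2}$ with probability at least $1-\eta$. Apply Theorem \ref{thm:stable}.
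\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exponent}]
Let $a=a_s\le1/\{6(s+1)^2\}$ be a constant to be chosen. Put $R=\lfloor\sqrt{a/d}\rfloor\ge1$ and $N=(s+1)R$.

\textit{One cluster.} A cluster consists of leaders $j=1,\dots,R$, each with $s$ followers. Let $\Pi(x,t)$ be the signed product measure on these $N$ nodes in which leader $j$ and each of its followers have parameter $1-t(x-j/R)^2$. It is a polynomial of degree at most $2N$ in $x$ and $N$ in $t$. Its coefficient of $t^r$ has degree at most $2r$ in $x$.

Let $\mathcal Y$ be the equally spaced $(2N+1)\times(N+1)$ grid on $[-2,-1]\times[1/18,1/9]$. Then $2R<|\mathcal Y|\le1/d$. For $y\in\mathcal Y$, all parameters of $\Pi(y)$ lie in $[0,17/18]$. Lagrange interpolation gives $\Pi(x,t)=\sum_y\ell_y(x,t)\Pi(y)$. The absolute values of the coefficients of all the polynomials $\ell_y$ sum to at most $C_1^N$, with $C_1$ absolute. Indeed, for $m+1$ equally spaced points spanning an interval of length $\lambda$ in $[-2,2]$, each univariate basis polynomial has absolute coefficient sum at most $(3m/\lambda)^m2^m/m!\le(6e/\lambda)^m$.

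An $R$th finite difference in $x$ annihilates the coefficients of $t^r$ with $r<R/2$. Applying the interpolation formula to the remaining coefficients gives
\begin{equation}\label{eq:cluster}
\Pi(0,a)=\sum_{j=1}^R(-1)^{j+1}\binom Rj\Pi(j/R,a)+\sum_{y\in\mathcal Y}\gamma_y\Pi(y),
\end{equation}
where $\sum_y|\gamma_y|\le2^Ra^{R/2}C_1^N$. Choose $a$ so small that $2\sqrt a\,C_1^{s+1}\le e^{-1}$. Then $\sum_y|\gamma_y|\le e^{-R}$.

\textit{Two trees of clusters.} Let $J=\lfloor\log K/\log(1/d)\rfloor\ge1$. Take two rooted trees of depth $J$ in which the children $vy$ of each internal vertex $v$ are indexed by $y\in\mathcal Y$. Place a cluster at each internal vertex. This uses at most $|\mathcal Y|^J\le K$ leaders.

For each vertex $v$ define a product law $B_v$ as follows. The cluster at a proper ancestor of $v$ has law $\Pi(y)$, where $y$ labels the edge from that ancestor toward $v$. Every other cluster, in either tree, has law $\Pi(0,a)$. For leader $j$ at $v$, let $Q_{vj}$ be $B_v$ with the law of the cluster at $v$ changed to $\Pi(j/R,a)$. This leader and its followers have parameter one under $Q_{vj}$. Under every other component their parameters are at most $1-a/R^2\le1-d$.

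Add leaders until there are $K$. Each added leader gets $s$ new followers. These $s+1$ nodes all appear in its groups and in no other groups, and its groups contain no other node introduced so far.

By \eqref{eq:cluster}, each internal vertex satisfies
\[
B_v=\sum_{j=1}^R(-1)^{j+1}\binom RjQ_{vj}+\sum_y\gamma_yB_{vy}.
\]
Iterating from a root expresses its law as a combination of the components in that tree, with a remainder of $\ell_1$ norm at most $e^{-RJ}$. The two roots have the same law. Subtract the two expansions and divide by the largest absolute coefficient, which is at least one. We obtain numbers $w_l$, zero for the added leaders, such that
\[
\max_l|w_l|=1,\qquad\Big\|\sum_lw_lQ_l\Big\|_1\le2e^{-RJ}.
\]

\textit{Two parameters.} Take $\rho$ uniform, and add a follower $n$ with $A^\pm_{ln}=1/2\pm w_l/4$. Any remaining nodes never appear. The two parameters lie in $\mathcal P_s$ and are at distance $1/2$. The total variation distance between their laws is at most $e^{-RJ}/K\le e^{-RJ}/2$. The last step of the proof of Theorem \ref{thm:one} gives the conclusion for $T\le e^{RJ}$. Finally,
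\[
RJ\ge\frac{\sqrt a}4\cdot\frac{d^{-1/2}\log K}{\log(1/d)},
\]
and $\sqrt a/4\ge a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
The upper bounds have been proved. For the lower bounds, add to each parameter constructed above a null component with $\pi\equiv0$ and $\rho_0=1/(2K)$. Multiply the other weights by $1-1/(2K)$. They remain at least $9/(16K)$, the margins are preserved, and the total variation distances do not increase.
\end{proof}

\end{document}
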